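# Asymptotically Sharp Spectral Conditions for Self-Excitation of Discrete-Time Lur'e Models with Affinely Constrained Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paredes, Kouba, and Bernstein prove that a discrete-time Lur'e model with a washout zero has bounded response if three matrices have a common quadratic Lyapunov function. This paper determines, asymptotically, how small the largest spectral radius $r$ of these matrices must be for that linear matrix inequality (LMI) to be dropped. Let $n$ be the order, let $\kappa\in[-1,1)$ be the ratio of the two asymptotic slopes of the nonlinearity, and let $\nu=n\tanh(\frac2n\log\frac1{|\kappa|})$. As $\nu\to\infty$, boundedness is guaranteed up to $\nu r^2=2\pi/(3\sqrt3)=1.209\ldots$, and Chebyshev filters show that this constant is optimal. Feasibility of the LMI is guaranteed only up to $\nu r^2=0.892\ldots$. An order-independent condition on $r$ exists if and only if $\kappa\ne0$. For $\kappa=0$ and without the washout zero, the threshold for boundedness still has order $n^{-1/2}$, whereas the threshold for the LMI is $\tan\frac{\pi}{4n}$.

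## I. Introduction

A *self-excited system* turns a constant input into a sustained oscillation. Flutter and thermoacoustic instability are standard examples, and discrete-time Lur'e models are used to identify such systems from sampled data. Following [1], a model is self-excited if every trajectory is bounded and almost no trajectory converges.

Paredes, Kouba, and Bernstein [1] consider linear dynamics $(A,B,C)$ with a zero at 1, called a washout zero. The feedback nonlinearity has asymptotic slopes $\alpha_{\rm l}$ and $\alpha_{\rm h}$. They derive nonconvergence from instability of the equilibrium. For boundedness, they assume that
$$A,\qquad A_{\rm l}\triangleq A+\alpha_{\rm l}BC,\qquad A_{\rm h}\triangleq A+\alpha_{\rm h}BC$$
are asymptotically stable and have a common quadratic Lyapunov function. They show by example that this LMI cannot simply be deleted, and they ask whether it is necessary.

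The present paper asks how far the eigenvalue assumptions must be tightened before the LMI *can* be deleted. The closest earlier works are the following.

- [2], [3] study continuous maps with two linear pieces. Such a map can be unstable although both pieces are stable [2], and stable although both pieces expand area [3].
- [4], [5] introduce the discrete-time Zames–Falb multipliers. The phase of these multipliers at frequency $2\pi/3$ is at most $\pi/6$ [6], and [7] converts such phase limits into periodic solutions for specially designed nonlinearities. The multiplier test is not exact in general [8].
- [9] relates simultaneous stabilization of three plants to analytic functions with omitted values. That idea is borrowed here.

To my knowledge, none of these works gives the spectral radius that guarantees boundedness. The elementary bound on the coefficients of the characteristic polynomials gives only $2^{1/n}-1$, which has order $1/n$.

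The main result is Theorem 3.10. It shows that, asymptotically, the order $n$ and the slope ratio $\kappa$ enter only through the *effective order*
$$\nu\triangleq n\tanh\Big(\frac2n\log\frac1{|\kappa|}\Big),\tag{1}$$
where $\nu=n$ for $\kappa=0$. Table I summarizes the thresholds.

**Table I.** Spectral radius below which each property is guaranteed.

| Setting | LMI is feasible | Response is bounded |
|---|---|---|
| Washout zero, $\nu\to\infty$ | $(0.944\ldots+o(1))/\sqrt\nu$ | $(1.099\ldots+o(1))/\sqrt\nu$ |
| Washout zero not assumed, $\kappa=0$ | $\tan\frac{\pi}{4n}$ | between $0.1/\sqrt n$ and $(1.099\ldots+o(1))/\sqrt n$ |

One consequence concerns the assumption on $A$. This assumption appears superfluous, since large signals see only $A_{\rm l}$ and $A_{\rm h}$. However, no fixed positive bound on the spectral radii of those two matrices guarantees boundedness in every order. If the third matrix is distinct from them and obeys the same bound, then a bound that depends only on $\kappa$ does (Corollary 3.8).

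Section II encodes the model by a rational function. Section III proves the thresholds by matching an explicit multiplier with a growing solution whose signs have period three. Section IV gives two examples, the first of which is self-excited although the LMI is infeasible.

**Nomenclature.** $\operatorname{spr}$ denotes spectral radius, $y^\pm\triangleq\max\{\pm y,0\}$, and $\omega\triangleq e^{2\pi i/3}$. The variable $w=1/z$ is the unit delay, and series in $w$ act on sequences by convolution. Define
$$\gamma_{\rm B}\triangleq\frac{2\pi}{3\sqrt3}=1.2091\ldots,\qquad \gamma_{\rm Q}\triangleq\frac{\pi}{2\max_\theta(\sin\theta-\sin2\theta)}=0.8924\ldots,$$
where the maximum is attained at $\cos\theta=(1-\sqrt{33})/8$.

## II. Analysis of the Lur'e Model

Let $(A,B,C)$ be a real minimal realization, of order $n\ge2$, of the SISO transfer function $G(z)=C(zI-A)^{-1}B$. For $v\in\mathbb R$, consider
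$$x_{k+1}=f(x_k)\triangleq Ax_k+B(\phi(Cx_k)+v).\tag{2}$$
Define $\psi(y)\triangleq\alpha_{\rm h}y^+-\alpha_{\rm l}y^-$. The function $\phi$ is *admissible* if it is continuous and $\phi-\psi$ is bounded. These are exactly the continuous functions that are affinely constrained by $(\alpha_{\rm l},\alpha_{\rm h})$ in the sense of [1]. If $\alpha_{\rm l}=\alpha_{\rm h}$, then $\operatorname{spr}(A_{\rm l})<1$ already implies boundedness, so this case is excluded.

**Definition 2.1.** A *loop* is a tuple $(A,B,C,\alpha_{\rm l},\alpha_{\rm h})$ as above with $\alpha_{\rm l}\ne\alpha_{\rm h}$. Its *radius* is
$$r\triangleq\max\{\operatorname{spr}(A),\operatorname{spr}(A_{\rm l}),\operatorname{spr}(A_{\rm h})\}.$$
It is a *washout loop* if $G(1)=0$. It is *bounded* if, for every admissible $\phi$ and every $v$, all trajectories of (2) are bounded. It is *divergent* if, for every admissible $\phi$ and every $v$, some trajectory grows exponentially.

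Replacing $x,v,\phi(y)$ by $-x,-v,-\phi(-y)$ interchanges the slopes. Whenever the slope ratio is used, we thus assume $|\alpha_{\rm l}|\le|\alpha_{\rm h}|$ and define
$$\kappa\triangleq\alpha_{\rm l}/\alpha_{\rm h}\in[-1,1),\qquad L\triangleq\log(1/|\kappa|)\in[0,\infty].$$
The LMI in [1, Theorem 3.9] is
$$P>0,\qquad P-X^{\rm T}PX>0\quad\text{for all }X\in\{A,A_{\rm l},A_{\rm h}\}.\tag{3}$$

The next result follows from [1, Theorem 3.6] and reduces self-excitation to boundedness.

**Proposition 2.2.** Consider a bounded washout loop with $r<1$. Let $\phi$ be admissible, and assume the following:

i) $\phi(0)=0$, and $\phi'(0)$ exists.

ii) $\phi$ is C$^1$ outside a set without accumulation points, at whose elements $\phi'$ has finite one-sided limits.

iii) The set of $y$ for which $A+\phi'(y)BC$ is singular has no accumulation points.

iv) $A+\phi'(0)BC$ is nonsingular and has spectral radius greater than 1.

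Then, (2) is self-excited.

Every loop has an admissible $\phi$ that satisfies i)–iv), namely,
$$\phi(y)=\tfrac12(\alpha_{\rm h}+\alpha_{\rm l})y+\tfrac12(\alpha_{\rm h}-\alpha_{\rm l})y\tanh y+g\tanh y\tag{4}$$
with $g$ large. Indeed, $\phi'$ is analytic and nonconstant. By minimality, $A+\alpha BC$ is singular for at most one $\alpha$, and its spectral radius tends to infinity with $\alpha$. Hence, every divergent washout loop with $r<1$ gives a model that satisfies all assumptions of [1, Theorem 3.9] except (3) and is not self-excited.

Let $p,p_{\rm l},p_{\rm h}$ denote $\det(I-wX)$ for $X=A,A_{\rm l},A_{\rm h}$, respectively, and define
$$H(w)\triangleq\frac{p_{\rm h}(w)}{p_{\rm l}(w)}=1-(\alpha_{\rm h}-\alpha_{\rm l})\,wC(I-wA_{\rm l})^{-1}B=\sum_{j\ge0}h_jw^j.\tag{5}$$
Then,
$$\log H(w)=\sum_{j\ge1}c_jw^j,\qquad c_j\triangleq\frac{\operatorname{tr}A_{\rm l}^j-\operatorname{tr}A_{\rm h}^j}{j}.\tag{6}$$

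**Proposition 2.3.** With the convention $1/0=\infty$, the following statements hold:

i) $H$ omits the values $0,\infty,1/\kappa$ on $|w|<1/r$. If $r<1$, then $G(1)=0$ if and only if $H(1)=1$.

ii) Let $\kappa\in[-1,1)$. Let $H$ be a real rational function of degree $n\ge2$ with $H(0)=1$ that omits $0,\infty,1/\kappa$ on $|w|<R$. Then, $H$ arises from a loop with order $n$, slope ratio $\kappa$, and $r\le1/R$.

iii) If $r<1$, then (3) is feasible if and only if $\operatorname{Re}(1/H(w))>\max\{\kappa,0\}$ for all $|w|=1$.

*Proof:* To prove i), note that $\det(I-w(A+\alpha BC))=p(w)(1-\alpha G(1/w))$. This gives the second assertion. It also gives $p_{\rm l}-\kappa p_{\rm h}=(1-\kappa)p$, and none of the three polynomials vanishes on $|w|<1/r$.

To prove ii), write $H=p_{\rm h}/p_{\rm l}$ with coprime polynomials that equal 1 at 0, and set
$$\alpha_{\rm h}=1,\quad\alpha_{\rm l}=\kappa,\quad p=\frac{p_{\rm l}-\kappa p_{\rm h}}{1-\kappa},\quad G(1/w)=\frac{p_{\rm l}(w)-p_{\rm h}(w)}{(1-\kappa)p(w)}.$$
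Then, $G$ is strictly proper of degree $n$. A minimal realization has the polynomials $p,p_{\rm l},p_{\rm h}$, which have no zeros in $|w|<R$.

To prove iii), we use the standard equivalence between quadratic stability and the circle criterion (compare [10]). Let $X$ and $X'=X+bBC$ be stable, where $b\neq0$, and let $V(x)=x^{\rm T}Px$. By convexity and the S-lemma [11], a common quadratic Lyapunov function exists if and only if, for some symmetric $P$,
$$V(Xx+bBu)-V(x)+u(Cx-u)<0\quad\text{for all }(x,u)\ne0.$$
By the Kalman–Yakubovich–Popov lemma [12], this holds if and only if $\det(I-wX')/\det(I-wX)$ has positive real part on the unit circle.

By convexity, only the two extreme slopes among $0,\alpha_{\rm l},\alpha_{\rm h}$ matter in (3). The relevant quotient is therefore $p_{\rm l}/p_{\rm h}=1/H$ if $\kappa\le0$, and $p/p_{\rm h}=(1/H-\kappa)/(1-\kappa)$ if $\kappa>0$. $\square$

## III. Spectral Conditions for Self-Excitation

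### A. Preliminary Results

Define $F(x)\triangleq Ax+B\psi(Cx)$. By (5), the output $y_k=Cx_k$ of $x_{k+1}=F(x_k)$ satisfies
$$y=d+(1-H)y^+,\qquad\text{equivalently,}\qquad y^-=Hy^+-d,\tag{7}$$
where $d_k=CA_{\rm l}^kx_0$. Since $H(0)=1$, equation (7) determines $y$ recursively for every sequence $d$.

**Lemma 3.1.** Assume that $\operatorname{spr}(A_{\rm l})<1$ and that, for all $d\in\ell_1$, the solution of (7) satisfies $y_k^+\to0$. Then, the loop is bounded.

*Proof:* Since $F(x)=A_{\rm l}x+(\alpha_{\rm h}-\alpha_{\rm l})B(Cx)^+$, all trajectories of $F$ converge to 0. The map $F$ is continuous and positively homogeneous. By compactness of the unit sphere, there exists $N$ such that each $x$ satisfies $\|F^k(x)\|\le\|x\|/2$ for some $k\in\{1,\dots,N\}$.

Since $F$ is Lipschitz and $f-F$ is bounded, there exists $b$ such that $\|f^k(x)-F^k(x)\|\le b$ for all $x$ and all $k\le N$. Each trajectory of (2) thus has times $k_0<k_1<\cdots$, with gaps at most $N$, such that $\|x_{k_{j+1}}\|\le\|x_{k_j}\|/2+b$. Hence, the trajectory is bounded. $\square$

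The next lemma is a special case of the multiplier criterion of [4], [5]. The proof uses the homotopy argument of [13].

**Lemma 3.2.** Assume that $A_{\rm l}$ and $A_{\rm h}$ are asymptotically stable, and define $H^\tau\triangleq\exp(\tau\log H)$. Let $M(w)=m_0-\sum_{j\ne0}m_jw^j$ be a finite sum with all $m_j\ge0$. If $\operatorname{Re}(MH^\tau)>0$ on the unit circle for all $\tau\in[0,1]$, then the loop is bounded.

*Proof:* By compactness, $\operatorname{Re}(MH^\tau)\ge\delta>0$. Consider (7) with $H^\tau$ in place of $H$, and extend all sequences by zero to negative times. Suppose that $d,y^+\in\ell_2$. Since $y^+$ and $y^-$ are nonnegative and have disjoint supports, $\langle y^+,My^-\rangle\le0$. Parseval's identity thus gives
$$\delta\|y^+\|^2\le\langle y^+,MH^\tau y^+\rangle\le\langle y^+,Md\rangle.$$
Hence, $\|y^+\|\le\Gamma\|d\|$, where $\Gamma\triangleq\max_{|w|=1}|M|/\delta$.

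Call $\tau$ *good* if $y^+\in\ell_2$ for all $d\in\ell_2$. Clearly, 0 is good. Let $\tau$ be good, and let $\max_{|w|=1}|H^\tau-H^{\tau'}|\le1/(2\Gamma)$. The solution for $\tau'$ solves the equation for $\tau$ with input $d+(H^\tau-H^{\tau'})y^+$. By causality, its norm on each interval $[0,k]$ satisfies
$$\|y^+\|_{[0,k]}\le\Gamma\|d\|+\tfrac12\|y^+\|_{[0,k]}.$$
Thus, $\tau'$ is good. Finitely many such steps show that 1 is good, and Lemma 3.1 applies. $\square$

**Lemma 3.3.** Assume that $r<1$, and define $Z(s)\triangleq H(s\omega)/H(s)$. If there exists $s\in(0,1)$ such that $\operatorname{Re}Z(s)=-\frac12$ and $|Z(s)|<1$, then the loop is divergent.

*Proof:* For $j=0,1,2$, define
$$H_j\triangleq\sum_{k\equiv j\ ({\rm mod}\ 3)}h_ks^k=\tfrac13H(s)\big(1+2\operatorname{Re}(\omega^{-j}Z(s))\big).$$
Since $H(s)>0$ and $|\operatorname{Im}Z(s)|<\sqrt3/2$, it follows that $H_0=0$ and $H_1,H_2>0$.

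For $k\in\mathbb Z$, let $u_k=s^{-k}$ if $3\mid k$, and let $u_k=0$ otherwise. Define
$$\bar x_k\triangleq(\alpha_{\rm h}-\alpha_{\rm l})\sum_{j\ge0}A_{\rm l}^jBu_{k-1-j}.$$
By (5), $C\bar x_k=u_k-s^{-k}H_{k\bmod3}$. Hence, $(C\bar x_k)^+=u_k$, and $\bar x$ is a trajectory of $F$. Its output has the repeating signs $(+,-,-)$, and $s^k|C\bar x_k|$ is bounded away from zero.

Next, let $\phi$ be admissible, let $b\triangleq\sup|\phi-\psi+v|$, and give $\mathcal K\triangleq[-b,b]^{\mathbb N_0}$ the product topology. Let $A_k=A_{\rm h}$ if $3\mid k$, and let $A_k=A_{\rm l}$ otherwise. Let $\Pi$ be the spectral projection of $\Phi\triangleq A_{\rm l}^2A_{\rm h}$ for the eigenvalues of modulus greater than 1. For $\eta\in\mathcal K$, a solution of $e_{k+1}=A_ke_k+B\eta_k$ is determined by
$$e_{3j}=\sum_{0\le t<j}\Phi^{j-1-t}(I-\Pi)g_t-\sum_{t\ge j}\Phi^{j-1-t}\Pi g_t.$$
Here, $g_t\triangleq A_{\rm l}^2B\eta_{3t}+A_{\rm l}B\eta_{3t+1}+B\eta_{3t+2}$, and negative powers of $\Phi$ are taken on the range of $\Pi$. Each $e_k$ is continuous on $\mathcal K$, and $\|e_k\|$ is bounded by a polynomial in $k$, uniformly on $\mathcal K$.

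Fix $T$ so large that, for all $k\ge0$ and all $\eta\in\mathcal K$, the output of $x_k(\eta)\triangleq T\bar x_k+e_k(\eta)$ has the sign of $C\bar x_k$. Then, $x_{k+1}(\eta)=F(x_k(\eta))+B\eta_k$. The map
$$\eta\mapsto\big((\phi-\psi)(Cx_k(\eta))+v\big)_{k\ge0}$$
is a continuous self-map of the compact convex set $\mathcal K$. By the Schauder–Tychonoff theorem, it has a fixed point. For this $\eta$, the sequence $x_k(\eta)$ solves (2) and grows like $s^{-k}$. $\square$

### B. A Trace Test for Boundedness

The following lemma, which is proved in the appendix, provides the multiplier that attains the optimal constant.

**Lemma 3.4.** Let $a\triangleq(2-\gamma_{\rm B})/3$ and $M_0(w)\triangleq1-aw-(1-a)w^{-2}$. For all $\theta\in(0,\pi]$, $\operatorname{Re}M_0(e^{i\theta})>0$, and the following statements hold:

i) $|\arg M_0(e^{i\theta})|\le\frac\pi2-\frac67\sin\theta$.

ii) $\Theta(\theta)\triangleq\arg M_0(e^{i\theta})+\gamma_{\rm B}(\sin\theta-\sin2\theta)$ satisfies $|\Theta(\theta)|\le\frac\pi2$.

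**Theorem 3.5.** Consider a washout loop with $r<1$, and define $S\triangleq\sum_{j\ge3}(j+1)|c_j|$. If
$$\frac{|c_2|}{\gamma_{\rm B}}+\frac76S<1,\tag{8}$$
then the loop is bounded.

*Proof:* Since $H$ is positive on $[-1,1]$ and $H(1)=1$, it follows that $\sum_jc_j=0$. Therefore,
$$\log H(w)=-c_2(w-w^2)+\sum_{j\ge3}c_j(w^j-w).\tag{9}$$
For $w=e^{i\theta}$ with $\theta\in(0,\pi)$, the imaginary part $E$ of the last sum satisfies $|E|\le S\sin\theta$.

Suppose that $c_2\le0$, and let $\mu\triangleq|c_2|/\gamma_{\rm B}$. For all $\tau\in[0,1]$, Lemma 3.4 and (8) give
$$\begin{aligned}|\arg M_0+\tau\operatorname{Im}\log H|&=|\tau\mu\Theta+(1-\tau\mu)\arg M_0+\tau E|\\&\le\tfrac\pi2-\big(\tfrac67(1-\mu)-S\big)\sin\theta<\tfrac\pi2.\end{aligned}$$
Furthermore, $M_0(-1)H^\tau(-1)>0$. By conjugate symmetry, $\operatorname{Re}(M_0H^\tau)\ge0$ on the unit circle, with equality only at $w=1$, where $H^\tau=1$. By compactness, Lemma 3.2 applies with $M=M_0+\varepsilon$ for small $\varepsilon>0$.

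If $c_2>0$, the same argument applies with $M_0(1/w)$ in place of $M_0(w)$. $\square$

### C. Bounds on the Traces

Two classical inequalities are needed. Let $g(x)=\sum g_jx^j$ be holomorphic in the unit disk. Carathéodory's inequality states that, if $\operatorname{Re}g\ge0$, then $|g_j|\le2\operatorname{Re}g_0$ for all $j\ge1$. Schottky's theorem, in the form given by Ahlfors [14], states that, if $g$ omits 0 and 1, then
$$\log|g(x)|\le\frac{1+|x|}{1-|x|}\big(7+\max\{0,\log|g(0)|\}\big).\tag{10}$$

**Lemma 3.6.** Let $\kappa\ne0$. Then, the following statements hold:

i) $|c_j|\le2(L+21)(2r)^j$ for all $j\ge1$.

ii) If $L>7$, then $|H(w)|<e^L$ for all $|w|<\frac{L-7}{(L+7)r}$.

*Proof:* By Proposition 2.3, $g(x)\triangleq\kappa H(x/r)$ omits 0 and 1 in the unit disk, and $|g(0)|=e^{-L}\le1$. Hence, (10) gives $\log|H|\le L+21$ on $|w|\le1/(2r)$. Carathéodory's inequality applied to $L+21-\log H$ yields i).

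To prove ii), suppose that $|g(x_0)|\ge1$. Apply (10) to $1/g$ composed with the disk automorphism that interchanges 0 and $x_0$. This gives $L\le7(1+|x_0|)/(1-|x_0|)$, that is, $|x_0|\ge(L-7)/(L+7)$. $\square$

The next lemma is the source of the effective order $\nu=n\tanh(2L/n)$. Note that
$$\nu\le\min\{n,2L\}\le2\nu.\tag{11}$$

**Lemma 3.7.** Let $H=p_{\rm h}/p_{\rm l}$, where $p_{\rm l},p_{\rm h}$ are real polynomials of degree at most $n$ that equal 1 at 0 and have no zeros in $|w|<1/\rho$. Then, the following statements hold:

i) $|\operatorname{Im}\log H|\le n\pi/2$ on $|w|<1/\rho$.

ii) If $|H|<e^L$ on $|w|<1/\rho$, then $|c_2|\le\nu\rho^2$, and $|c_j|\le2\nu\rho^j$ for all $j\ge2$.

*Proof:* By rescaling, assume that $\rho=1$. To prove i), write either polynomial as $q(w)=\prod_{j=1}^n(1-\lambda_jw)$, where $|\lambda_j|\le1$, and let $0<t<1$. Since $\operatorname{Re}\frac{-\zeta}{1-\zeta}<\frac12$ for $|\zeta|<1$, the function
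$$\theta\mapsto n\theta/2-\operatorname{Im}\log q(te^{i\theta})$$
is increasing. Since $q$ is positive on $(-1,1)$, this function equals 0 at $\theta=0$ and $n\pi/2$ at $\theta=\pi$. Two such functions differ by at most $n\pi/2$ on $[0,\pi]$. Conjugate symmetry then gives i).

To prove ii), note that $|c_j|\le2n/j$, which settles the case $L=\infty$. For finite $L$, Carathéodory's inequality gives $|c_j|\le2L$. With (11), this proves the bound for all $j\ge2$.

For the sharper bound on $c_2$, define $J$ by $J(w^2)=H(w)H(-w)$. Then, $J$ also satisfies the assumptions of i). The function
$$\Psi(x)\triangleq L-\tfrac12\log J(x)=L-c_2x-c_4x^2-\cdots$$
therefore satisfies $\operatorname{Re}\Psi>0$ and $|\operatorname{Im}\Psi|\le n\pi/4$. Hence, $\sinh(2\Psi/n)$ has nonnegative real part. Carathéodory's inequality gives
$$\tfrac2n|c_2|\cosh(2L/n)\le2\sinh(2L/n),$$
that is, $|c_2|\le\nu$. $\square$

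**Corollary 3.8.** A washout loop is bounded if
$$r\le\max\Big\{\frac1{2\sqrt n},\ \frac1{4\sqrt{L+21}}\Big\}.$$

*Proof:* If $r\le1/(2\sqrt n)$, then $|c_j|\le2nr^j/j$ gives $|c_2|\le\frac14$ and $S\le\frac83nr^3/(1-r)<\frac25$. If $r\le1/(4\sqrt{L+21})$, then $2r<\frac19$, and Lemma 3.6 i) gives $|c_j|\le\frac12\,9^{2-j}$ for $j\ge2$. Thus, $|c_2|\le\frac12$ and $S\le\frac{33}{128}<\frac25$. In both cases, (8) holds. $\square$

### D. The Sharp Thresholds

The following construction shows that Lemmas 3.6 and 3.7 lose nothing asymptotically. Limits as $\nu\to\infty$ are taken along arbitrary sequences of pairs $(n,\kappa)$. By (11), $\nu\to\infty$ if and only if $n\to\infty$ and $\kappa\to0$.

**Proposition 3.9.** Let $\gamma>0$. As $\nu\to\infty$, there exist washout loops with order at most $n$ and slope ratio $\kappa$ such that $\nu r^2\le\gamma+o(1)$ and $\log H(w)\to\gamma(w-w^2)$ uniformly on compact sets.

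*Proof:* Define $m\triangleq2\lfloor n/4\rfloor$, $\Lambda\triangleq\min\{L,n^2\}$, and $b\triangleq\sinh(\Lambda/m)$. Let $T_m$ be the Chebyshev polynomial of degree $m$, and define
$$K(x)\triangleq\frac{T_m(ib)}{T_m\big(ib\,\frac{1+x}{1-x}\big)}.$$
Since $m$ is even, $K$ is a real rational function of degree $m$ with $K(0)=1$. The identity $T_m(i\sinh\xi)=(-1)^{m/2}\cosh m\xi$ gives
$$|T_m(ib)|=\cosh\Lambda,\qquad\nu'\triangleq-K'(0)=2m\tanh(\Lambda/m)\tanh\Lambda.$$
Since $2m/n\to1$ and $\Lambda\to\infty$, it follows that $\nu'/\nu\to1$.

For $|x|<1$, the point $ib(1+x)/(1-x)$ lies in the open upper half-plane, where $T_m$ takes no value in $[-1,1]$. Hence, in the unit disk, $K$ omits $0$, $\infty$, and all real numbers of modulus at least $\cosh\Lambda$. In particular, it omits $1/\kappa$ and $e^\Lambda$.

The $j$th Taylor coefficient of $\log K$ has modulus at most $2m/j$, since $K$ has no zeros or poles in the unit disk. It also has modulus at most $2(\Lambda+21)2^j$, by the proof of Lemma 3.6 i) applied to $e^{-\Lambda}K$. With (11), these bounds give
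$$\log K(x)=-\nu'x+O(\nu|x|^2)\quad\text{for }|x|\le\tfrac14.\tag{12}$$

Now let $\rho\triangleq\gamma/\nu'$ and $H(w)\triangleq K(\rho(w^2-w))$. Then, $H$ has degree $2m\le n$, and $H(0)=H(1)=1$. Furthermore, $H$ omits $0,\infty,1/\kappa$ on $|w|<R$, where $\rho(R^2+R)=1$. Proposition 2.3 provides a washout loop with $r\le1/R=\sqrt\rho\,(1+o(1))$. The convergence of $\log H$ follows from (12). $\square$

The following theorem is the main result.

**Theorem 3.10.** For every $\varepsilon>0$, there exists $\nu_0$ with the following property. Let $n\ge2$ and $\kappa\in[-1,1)$ be such that (1) satisfies $\nu\ge\nu_0$. Then, among washout loops with order at most $n$ and slope ratio $\kappa$, the following statements hold:

i) Every loop with $\nu r^2\le\gamma_{\rm B}-\varepsilon$ is bounded. Hence, (2) is self-excited for every $\phi$ as in Proposition 2.2.

ii) Some loop with $\nu r^2\le\gamma_{\rm B}+\varepsilon$ is divergent. For this loop, no admissible $\phi$ makes (2) self-excited.

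iii) For every loop with $\nu r^2\le\gamma_{\rm Q}-\varepsilon$, the LMI (3) is feasible.

iv) For some bounded loop with $\nu r^2\le\gamma_{\rm Q}+\varepsilon$, the LMI (3) is infeasible.

*Proof:* Assume that $\varepsilon<0.1$. It suffices to show that each statement holds eventually along every sequence with $\nu\to\infty$.

To prove i), let $\rho\triangleq r(L+7)/(L-7)$, with $\rho\triangleq r$ if $\kappa=0$. Lemma 3.6 ii) and Lemma 3.7 ii) give
$$|c_2|\le\nu\rho^2\le\nu r^2+o(1),\qquad S=O(\nu\rho^3)=o(1).\tag{13}$$
Thus, (8) eventually holds, and Theorem 3.5 applies.

To prove iii), let $\gamma\triangleq\gamma_{\rm Q}-\varepsilon$. By (9) and (13), on the unit circle,
$$\operatorname{Re}\frac1H\ge e^{-2\gamma}\cos\frac{\pi\gamma}{2\gamma_{\rm Q}}-o(1).$$
Since $\kappa\to0$, Proposition 2.3 iii) applies.

To prove ii), use Proposition 3.9 with $\gamma=\gamma_{\rm B}+\varepsilon/2$. The function $Z$ of Lemma 3.3 converges uniformly on $[0,1]$ to
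$$Z_\infty(s)=\exp\Big(-\tfrac32\gamma(s-s^2)+i\tfrac{\sqrt3}2\gamma(s+s^2)\Big).$$
Here, $Z_\infty(0)=1$ and $|Z_\infty|<1$ on $(0,1)$. Since $2\pi/3<\sqrt3\gamma<\pi$, we also have $\operatorname{Re}Z_\infty(1)<-\frac12$. Choose $0<s_0<s_1<1$ such that
$$\operatorname{Re}Z_\infty(s_0)>-\tfrac12>\operatorname{Re}Z_\infty(s_1).$$
Eventually, $Z$ satisfies the same inequalities, and $|Z|<1$ on $[s_0,s_1]$. The intermediate value theorem and Lemma 3.3 show that the loop is divergent.

To prove iv), use Proposition 3.9 with $\gamma=\gamma_{\rm Q}+\varepsilon/2$. At some point of the unit circle, the limit of $\operatorname{Im}\log H$ lies in $(\pi/2,\pi)$. By Proposition 2.3 iii), (3) is eventually infeasible. Since $\gamma_{\rm Q}+\varepsilon<\gamma_{\rm B}-\varepsilon$, the loop is bounded by i). $\square$

For $\kappa=0$, statement ii) gives divergent washout loops of arbitrarily small radius. Together with Corollary 3.8, this shows that a positive, order-independent radius guarantees boundedness if and only if $\kappa\ne0$.

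### E. Loops Without a Washout Zero

The boundedness argument in [1] does not use $G(1)=0$. Without this condition, $|c_1|$ can be as large as $2nr$. The next theorem shows that a large $c_1$ can make the LMI infeasible but cannot by itself cause divergence.

**Theorem 3.11.** For loops of order $n$, with no assumption on $G(1)$, the following statements hold:

i) If $\max\{\operatorname{spr}(A_{\rm l}),\operatorname{spr}(A_{\rm h})\}\le1/(10\sqrt n)$, then the loop is bounded.

ii) If $\kappa=0$ and $r<\tan\frac\pi{4n}$, then (3) is feasible. For some loop with $\kappa=0$ and $r=\tan\frac\pi{4n}$, (3) is infeasible.

*Proof:* To prove i), let $\rho\triangleq1/(10\sqrt n)<1/14$, so that $j|c_j|\le2n\rho^j$. Interchanging the slopes replaces $H$ by $1/H$, so we may assume that $c_1\ge0$.

If $c_1\le3/2$, then $|\log H|\le\frac32+n\rho^2/(1-\rho)<\pi/2$ on the unit circle. Lemma 3.2 then applies with $M=1$.

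Now let $c_1>3/2$. We claim that
$$h_k\ge\frac{c_1}{2k}h_{k-1}>0\quad\text{for }1\le k\le4c_1.$$
Suppose that this holds for all smaller indices. Then, $0<h_{k-j}\le8^{j-1}h_{k-1}$ for $1\le j\le k$. The identity $H'=H(\log H)'$ gives
$$kh_k=\sum_{j=1}^kjc_jh_{k-j}\ge\Big(c_1-\frac{16n\rho^2}{1-8\rho}\Big)h_{k-1}\ge\frac{c_1}2h_{k-1},$$
which proves the claim. Furthermore,
$$\sum_{k\ge0}|h_k|4^k\le\exp\Big(\sum_{j\ge1}|c_j|4^j\Big)\le e^{4c_1+1}.$$
Hence, the negative coefficients of $H$ have total mass
$$\beta\triangleq\sum_kh_k^-\le\sum_{k>4c_1}|h_k|\le e\,(e/4)^{4c_1}<1.$$
By (7), $y_k^+\le|d_k|+\sum_{j=1}^kh_j^-y_{k-j}^+$. Summing over finite intervals gives $\|y^+\|_1\le\|d\|_1/(1-\beta)$, and Lemma 3.1 applies.

To prove ii), note that $\operatorname{Im}\log H$ is harmonic and vanishes at 0. By Lemma 3.7 i), its modulus is at most $n\pi/2$ on $|w|<1/r$. The Schwarz lemma for harmonic functions thus gives $|\operatorname{Im}\log H|\le2n\arctan r$ on the unit circle. Equality holds at $w=i$ for $H(w)=\big(\frac{1+rw}{1-rw}\big)^n$. Both assertions now follow from Proposition 2.3. $\square$

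By Theorem 3.10 ii) with $\kappa=0$, the order $n^{-1/2}$ in i) is optimal.

## IV. Numerical Examples

Both examples use $\alpha_{\rm l}=0$, $\alpha_{\rm h}=1$, the nonlinearity (4) with $g=20$, and the twelfth-order washout plant
$$G(z)=1-\Big(\frac{z^2+\rho z-\rho}{z^2-\rho z+\rho}\Big)^6,\qquad H(w)=\Big(\frac{1+\rho(w-w^2)}{1-\rho(w-w^2)}\Big)^6,$$
where $\rho\in\{\frac1{12},\frac19\}$. Then,
$$r=\tfrac12\big(\rho+\sqrt{\rho^2+4\rho}\big),\qquad H(\omega)=\exp\big(12i\arctan(\sqrt3\rho)\big).$$
Since $G(0)=0$ and $A$ is nonsingular, $A+\alpha BC$ is nonsingular for all $\alpha$. The trace of $A+\phi'(0)BC$ is $-240\rho<-12$, so its spectral radius exceeds 1. Thus, i)–iv) of Proposition 2.2 hold.

**Example 4.1.** *This model is self-excited although the LMI is infeasible.* Let $\rho=1/12$, so that $r=1/3$. Since $\log H=12\operatorname{artanh}(\rho(w-w^2))$, it follows that $c_2=-1$ and
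$$S\le\sum_{j=3,5,\dots}\frac{12}{j}\,6^{-j}\Big(1+\frac{3j}2\Big)\le\frac{11}{105}.$$
The left side of (8) is therefore less than $0.95$. By Theorem 3.5 and Proposition 2.2, (2) is self-excited. However, $\arg H(\omega)=1.720\ldots\in(\pi/2,\pi)$, so (3) is infeasible. $\Diamond$

**Example 4.2.** *This model has an unbounded trajectory although all three spectral radii are below $0.4$.* Let $\rho=1/9$, so that $r=(1+\sqrt{37})/18=0.393\ldots$. For $s\in(0,1)$, we have $H(s)>1$. Since $\operatorname{Re}(s\omega-s^2\omega^2)<0$, we also have $|H(s\omega)|<1$. Hence, $|Z|<1$ on $(0,1)$. Furthermore, $Z(0)=1$ and $\operatorname{Re}Z(1)=\cos(2.281\ldots)<-\frac12$. By the intermediate value theorem and Lemma 3.3, the loop is divergent. $\Diamond$

## V. Conclusions and Future Work

For Lur'e models with a washout zero, the LMI of [1] can be replaced by a bound on three spectral radii. As the effective order $\nu$ tends to infinity, the optimal bound is asymptotic to $(2\pi/(3\sqrt3\,\nu))^{1/2}$. It exceeds the radius that guarantees the LMI by the factor $(\gamma_{\rm B}/\gamma_{\rm Q})^{1/2}=1.164\ldots$. Without the washout zero and with $\kappa=0$, the corresponding factor has order $\sqrt n$.

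Three questions are not settled here:

1. What is the exact order-independent threshold for a fixed $\kappa\ne0$, such as $\kappa=-1$?
2. What is the optimal constant in Theorem 3.11 i)?
3. Do the initial states with unbounded response in Theorem 3.10 ii) have positive measure?

## Appendix

*Proof of Lemma 3.4.* Write $\gamma=\gamma_{\rm B}$ and $w=e^{i\theta}$, and note that $a=0.2636\ldots$. Then,
$$\operatorname{Re}M_0=a(1-\cos\theta)+2(1-a)\sin^2\theta>0.$$

To prove i), note that convexity gives
$$|M_0|^2\le a|1-w|^2+(1-a)|1-w^{-2}|^2=2\operatorname{Re}M_0.$$
Therefore,
$$\tfrac\pi2-|\arg M_0|\ge\frac{\operatorname{Re}M_0}{|M_0|}\ge\sqrt{\tfrac12\operatorname{Re}M_0}\ge\sqrt{1-a}\,\sin\theta\ge\tfrac67\sin\theta.$$

To prove ii), we first bound $\Theta$ from below. On $[\pi/3,\pi]$, we have $\sin\theta\ge\sin2\theta$, and thus $\Theta>-\pi/2$. On $(0,\pi/3]$, we have $\operatorname{Im}M_0=(2(1-a)\cos\theta-a)\sin\theta>0$, and thus $\Theta>-\gamma>-\pi/2$.

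For the upper bound, define $q\triangleq a/(1-a)=(2-\gamma)/(1+\gamma)$ and $t\triangleq\cos\theta$. Then,
$$M_0(w)=(1-a)(w-1)w^{-2}(1+w-qw^2),$$
and
$$D(t)\triangleq|1+w-qw^2|^2=2+2q+q^2+2(1-q)t-4qt^2$$
is positive on $[-1,1]$. Logarithmic differentiation gives
$$\frac{d}{d\theta}\arg M_0=-\frac32+\operatorname{Re}\frac{w-2qw^2}{1+w-qw^2}=-\frac12-\frac{(1+q)(1-q+t)}{D(t)}.$$
Hence, $\Theta'(\theta)=Q(t)/D(t)$, where
$$Q(t)\triangleq\big(\gamma(2+t-4t^2)-\tfrac12\big)D(t)-(1+q)(1-q+t).$$
The polynomial $Q$ is quartic, with leading coefficient $16\gamma q>0$. Since $1<\gamma<4/3$,
$$\begin{aligned}Q(-1)&=\frac{q(2\gamma-1)(3\gamma-4)}{2(1+\gamma)}<0,\\ Q(0)&=(2\gamma-\tfrac12)(2+2q+q^2)-(1-q^2)>0,\\ Q(1)&=-(\gamma+\tfrac12)(2-q)^2-(1+q)(2-q)<0.\end{aligned}$$
Thus, $Q$ has exactly one root in each of $(-\infty,-1)$, $(-1,0)$, $(0,1)$, and $(1,\infty)$. The root in $(-1,0)$ is $-\frac12$, since
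$$Q(-\tfrac12)=\tfrac12(1+q)\big((\gamma-1)(1+q)-1+2q\big)=0.$$
Consequently, as $\theta$ runs from 0 to $\pi$, $\Theta$ first decreases, then increases until $\theta=2\pi/3$, and then decreases.

Finally, $\limsup_{\theta\downarrow0}\Theta(\theta)\le\pi/2$. Since $M_0(\omega)=1-\omega$, we also have $\Theta(2\pi/3)=-\pi/6+\sqrt3\gamma=\pi/2$. Hence, $\Theta\le\pi/2$. $\square$
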